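# A Sharper Resiliency Bound for Collaborative Regenerating Codes with Error-Correcting Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative regenerating codes let several new storage nodes exchange data while they rebuild lost redundancy. Oggier and Datta gave a min-cut upper bound on the capacity of such codes when some participants send wrong data. We sharpen it for zero-error codes that face an omniscient adversary and remove the pollution at every repair. The new bound covers nonlinear codes and functional repair. It is attained up to an additive term that vanishes as the number $d$ of helpers grows, provided that newcomers exchange no more data per link than they download. For large $d$ we obtain the exact capacity in several regimes, including cases where it lies strictly below the min-cut bound. We also exhibit a gap for small $d$, and a point of the min-cut storage-bandwidth trade-off that no such code reaches.

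**Keywords:** distributed storage, collaborative regenerating codes, Byzantine faults, pollution, resiliency capacity

## I. Introduction

A networked storage system protects an object by spreading encoded blocks over many nodes, and it must replace the blocks that are lost when nodes leave. Regenerating codes [2] reduce the traffic that this causes. When several nodes are replaced together, the newcomers can save further traffic by helping one another [3], [4].

In an open system, this help cannot be trusted. Oggier and Datta [1] considered two kinds of misbehavior:

- *Selfish nodes* withhold the repair data asked of them.
- *Polluting nodes* replace that data with data of their choice.

They bounded the capacity in both cases by a min-cut computation, in which a selfish node removes one link from the cut and a polluter removes two. They did not show whether the bounds can be met. The later work on Byzantine repair that we know of concerns a single newcomer or a trusted repair center (see Section VII).

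Polluting newcomers cause a loss that the min-cut misses. To correct each other's messages, newcomers must download overlapping information, and the overlap is wasted for a data collector who contacts many of them. We quantify this loss in the model of Section III, where every repair must remove all pollution. Our contributions are the following.

(i) We replace the min-cut bound by a max-min formula $F^*$ (Proposition 3, the main result). When the number $d$ of helpers exceeds an explicit threshold and collaboration links are no larger than download links, the capacity lies between $F^*$ and $F^*+O(1/d)$, for fixed link sizes and other node counts. It equals $F^*$ in three regimes.

(ii) We prove a gap below the min-cut bound at specified operating points, without assuming that $d$ is large (Proposition 4). The bound for selfish nodes is tight at these points (Proposition 2), so a polluter can cost strictly more than two selfish nodes.

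(iii) We adapt two known exact-repair codes so that they meet the min-cut bound at the minimum storage and minimum bandwidth points, for all parameters of our model (Proposition 5).

## II. Collaborative regenerating codes in brief

An object of size $B$ is stored on $n$ nodes. Each holds a block of size $\alpha$, and any $k$ blocks determine the object. In each *generation*, $t$ nodes fail and are replaced by newcomers.

Each newcomer first downloads an amount $\beta$ from each of $d$ surviving nodes, its *helpers*. From this download it computes a message of size $\beta'$ for each other newcomer. It then stores a function of everything it has received. The repair cost is $\gamma=d\beta+(t-1)\beta'$.

We assume $n\ge d+t$. The failed nodes and the helper sets are arbitrary, and the number of generations is unbounded. As in [4], the coding functions are deterministic, need not be linear, and may depend on the history of failures and helper sets. Repair is *exact* if a newcomer always recovers the lost block, and *functional* in general.

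A *profile* of an integer $s$ is a sequence $(u_i)$ of group sizes with $1\le u_i\le t$ and $\sum_i u_i=s$. We write $s_i=\sum_{j<i}u_j$. A profile of $k$ describes a data collector who takes $u_i$ nodes from the $i$th generation. For integers $D\ge k$ and $1\le T\le t$, put

$$F_{\rm cut}=\min_{\text{profiles of }k}\ \sum_i u_i\min\{\alpha,\ (D-s_i)\beta+(T-u_i)^+\beta'\},\tag{1}$$

where $x^+=\max\{x,0\}$. With $D=d$ and $T=t$, this is the bound of [3], [4] for a system without adversaries.

## III. Byzantine faults model

In each generation the adversary chooses its nodes afresh. It knows the code and the object. As in [1], all nodes answer the data collector correctly. Section VI removes this assumption for polluters.

**Selfish nodes.** Up to $L$ surviving nodes and $l$ newcomers may withhold any of their repair messages. The pattern of missing messages becomes part of the history. In this case we set $D=d-L$ and $T=t-l$.

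**Polluting nodes.** Up to $e$ surviving nodes and $b$ newcomers may alter their outgoing repair messages arbitrarily. In [1] these numbers are called $\mathcal B_0$ and $b^{max}$. In this case we set

$$D=d-2e,\qquad T=t-2b.$$

We require *error-correcting repair*: under every such attack, each newcomer ends with the block that it would have stored without the attack. This formalizes the premise of [1] that newcomers discard wrong equations. Schemes that store polluted blocks and leave the correction for later are outside our model.

We always assume $D\ge k$ and $T\ge1$. The *resiliency capacity* is the supremum of $B/N$ over all alphabets, all $N$, and all codes with sizes at most $N\alpha,N\beta,N\beta'$. It is denoted by $C_{r,s}$ for selfish nodes and $C_{r,p}$ for polluters.

**Proposition 1** ([1, Propositions 3 and 4]). *With the respective values of $D$ and $T$, both capacities are at most $F_{\rm cut}$.*

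The formulas in [1] are printed without the positive part. It is needed when $u_i>T$, since otherwise the bound would become negative for large $\beta'$. We rederive Proposition 1 along the way.

## IV. Capacity bounds under Byzantine failures

In the upper bounds, the object is uniformly distributed and entropies are normalized so that $N=1$. The blocks of a set $A$ of nodes are denoted by $W_A$.

In the constructions, the object is a vector $x\in\mathbb F_q^B$ and node $h$ stores $W_hx$ for a linear map $W_h$. We say that $h$ *kills* $x$ if $W_hx=0$. All our formulas are continuous and homogeneous in the sizes, so in the constructions we may scale the sizes up and round them down to integers.

### A. Effect of selfish nodes

The selfish case is a modest extension of [4]. It provides a point of comparison and a counting lemma that we reuse.

**Proposition 2.** *If $\beta'\le\beta$, then $C_{r,s}=F_{\rm cut}$.*

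Let $\omega(s,u)$ be an integer-valued function with $\omega(s,0)=0$. Define

$$f(s)=\min_{\text{profiles of }s}\sum_i\min\{u_i\alpha,\omega(s_i,u_i)\},\qquad B=f(k).$$

Call a state of the $n$ nodes *good* if, for every set $A$ of at most $k$ nodes, at most $q^{B-f(|A|)}$ nonzero vectors are killed by all of $A$. For $q>2$, any $k$ blocks of a good state determine $x$. As in [4], [5], maintaining an invariant lets one field serve for infinitely many generations.

**Lemma 1.** *Start from a good state. Suppose that a random procedure gives each newcomer $j$ a linear function $Y_jx$ of the object. Suppose also that for every $x\ne0$ killed by exactly $z$ survivors, and every set $U$ of $u\le k-z$ newcomers,*

$$\Pr[Y_jx=0\text{ for all }j\in U]\le2^tq^{-\omega(z,u)}.\tag{2}$$

*Let $j$ store $\Gamma_jY_jx$, where the $\Gamma_j$ are independent uniform matrices with $\alpha$ rows. Then the new state is good with probability $1-O(1/q)$, where the constant depends only on $n$. The same holds for an initial state of independent uniform maps.*

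*Proof.* If $Y_jx\neq0$, then $j$ kills $x$ with probability $q^{-\alpha}$. For $0\le u'\le u$, the definition of $f$ gives
$$f(z+u)\le f(z)+\omega(z,u')+(u-u')\alpha.$$
Summing over the subset of $U$ on which $Y_jx=0$, we find that all of $U$ kills $x$ with probability at most $4^tq^{f(z)-f(z+u)}$.

Now fix a set $A$ of $s$ survivors and a set $U$ of $u\ge1$ newcomers, with $s+u\le k$. A nonzero vector killed by $A$ is killed by $z\ge s$ survivors.

- At most $2^nq^{B-f(s+u)}$ such vectors have $z\ge s+u$.
- For each $z<s+u$ there are at most $\binom nzq^{B-f(z)}$ such vectors. Considering only $s+u-z$ members of $U$, each is killed by $U$ with probability at most $4^tq^{f(z)-f(s+u)}$.

The expected number of nonzero vectors killed by $A\cup U$ is therefore at most $2^{n+1}4^tq^{B-f(s+u)}$. This number has the form $q^j-1$. If it exceeds $q^{B-f(s+u)}$, it does so by a factor of at least $q-1$. Markov's inequality and a union bound over $A\cup U$ finish the argument.

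For $s$ independent uniform maps the expectation is at most $q^{B-s\alpha}\le q^{B-f(s)}$, and the same conclusion follows. ∎

*Proof of Proposition 2.* For the upper bound, collect nodes group by group along a profile. Let $A$ be the $s$ nodes collected so far. In the next generation, keep $A$ alive and include it in a common helper set. Choose a set $U$ of $u$ newcomers. Silence $L$ helpers outside $A$ and $\min\{l,t-u\}$ newcomers outside $U$. Then $H(W_U\mid W_A)$ is at most the corresponding term of (1), and the chain rule gives $B\le F_{\rm cut}$.

For the lower bound, let all messages be independent uniform linear combinations of the sender's data, and read missing messages as zero. Fix a silence pattern, and $x$, $z$, $U$ as in Lemma 1. Consider the event that $J\supseteq U$ is exactly the set of newcomers whose download vanishes at $x$, and that $U$ receives only zeros. Its probability is at most

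$$q^{-|J|(D-z)\beta-u(T-|J|)^+\beta'}.$$

Since $u\beta'\le(D-z)\beta$, this is largest for $J=U$. Hence (2) holds with $\omega(z,u)=u(D-z)\beta+u(T-u)^+\beta'$, for which $f(k)=F_{\rm cut}$. The number of silence patterns in one generation is bounded in terms of $n$. For large $q$, some choice of coefficients therefore keeps the state good under all of them. ∎

### B. Effect of polluting nodes

For $0\le G\le(T-1)\beta'$, define

$$\omega_G(s,u)=u(D-s)\beta+(T-u)\min\{u\beta',G\},$$

$$F(G)=\min_{\text{profiles of }k}\sum_i\min\{u_i\alpha,\ \omega_G(s_i,u_i)\},\qquad F^*=\max_{0\le G\le(T-1)\beta'}F(G).$$

One may think of $G$ as the amount of its download that a newcomer shares with the others. Sharing benefits groups with $u<T$. It harms groups with $u>T$, whose last term is $-(u-T)G$. A term-by-term comparison gives $F^*\le F_{\rm cut}$.

**Proposition 3 (main result).** *For error-correcting repair, the following hold.*

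*(a) If $D\ge2k$, then*
$$C_{r,p}\le F^*+\frac{(k-T)^+(T-1)\,\beta'}{\lfloor D/(2k)\rfloor}.$$

*(b) If $\beta'\le\beta$ and $d\ge d_0:=(k+3)(2e+T)+k$, then $C_{r,p}\ge F^*$. Linear codes suffice.*

*(c) Under the hypotheses of (b), $C_{r,p}=F^*$ in each of these cases:*

1. *$k\le T$;*
2. *$k\le2T+1$ and $\alpha\ge D\beta+(T-1)\beta'$;*
3. *$\beta'\le\beta/2$, in which case $C_{r,p}=\sum_{i=0}^{k-1}\min\{\alpha,(D-i)\beta+(T-1)\beta'\}$.*

Note that $d\ge d_0$ implies $D\ge2k$.

#### 1) The upper bound

Consider a generation in which all newcomers have the same helpers, and fix a set $\mathcal D$ of $D$ of these helpers. For a set $U$ of newcomers, let $R_U$ be the messages from $\mathcal D$ to $U$. All random variables refer to the run without attack.

**Lemma 2.** *Let $U\subseteq J$ be sets of newcomers with $|J|=T$. Then $W_U$ is a function of $R_U$ and the messages from $J\setminus U$ to $U$. In particular, $W_{U'}$ is a function of $R_{U'}$ whenever $|U'|\ge T$.*

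*Proof.* Suppose that two objects $x,x'$ agree on these messages. Split the helpers outside $\mathcal D$ into sets $E,E'$ of size $e$, and the newcomers outside $J$ into sets $Q,Q'$ of size $b$.

When the object is $x$, let $E\cup Q$ send to $U$ their attack-free messages for $x'$. When it is $x'$, let $E'\cup Q'$ send to $U$ their attack-free messages for $x$. Nothing else is altered.

The members of $U$ have the same downloads in both runs, so they send each other the same messages. The other newcomers have unaltered downloads, so their messages to $U$ also agree, by hypothesis or by construction. Thus $U$ stores the same blocks in both runs. Since repair is error-correcting, these are the attack-free blocks for both $x$ and $x'$.

For the last claim, take $U=J$ and let $J$ range over the $T$-subsets of $U'$. ∎

For $A\subseteq\mathcal D$ with $|A|=s$, and $|U|=u$, Lemma 2 gives

$$H(W_U\mid W_A)\le u\min\{\alpha,(D-s)\beta+(T-u)^+\beta'\}.\tag{3}$$

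Summing along a profile proves $C_{r,p}\le F_{\rm cut}$.

To go further, fix sets of newcomers $U\subset U'$ with $|U|=m<T<u=|U'|$. For $A\subseteq\mathcal D$, define the *overlap*

$$\Delta(A)=u(D-|A|)\beta-H(R_{U'}\mid W_A).$$

The next lemma says that whatever $U$ gains from collaboration forces an overlap, and that most of the overlap persists when further helpers are revealed.

**Lemma 3.** *(i) We have $\displaystyle\Delta(A)\ge\frac{u-T}{T-m}\,H(W_U\mid R_U,W_A)$.*

*(ii) If $A_1,\dots,A_p$ are disjoint subsets of $\mathcal D\setminus A$, then $\Delta(A\cup A_i)\ge(1-1/p)\Delta(A)$ for some $i$.*

*Proof.* (i) Put $\theta=(D-|A|)\beta$ and $g=H(W_U\mid R_U,W_A)/(T-m)$. Let $Y\subseteq U'\setminus U$ have size $T-m$. By Lemma 2, $W_U$ is a function of $(R_U,R_Y)$, so

$$H(R_Y\mid W_U,R_U,W_A)=H(R_Y\mid R_U,W_A)-(T-m)g\le(T-m)(\theta-g).$$

Han's inequality [6] states that the average entropy per variable of the $j$-subsets of a family of random variables is nonincreasing in $j$. It also holds conditionally, and here it gives
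$$H(R_{U'\setminus U}\mid W_U,R_U,W_A)\le(u-m)(\theta-g).$$
By the chain rule,

$$H(R_{U'}\mid W_A)\le m\theta+(T-m)g+(u-m)(\theta-g)=u\theta-(u-T)g.$$

(ii) Let $S_i$ be the messages from $A_i$ to $U'$, and put $\delta_i=u|A_i|\beta-H(S_i\mid W_A)$. Subadditivity of entropy gives $\sum_i\delta_i\le\Delta(A)$. Since $S_i$ is a function of $W_{A_i}$ and is also part of $R_{U'}$,

$$H(R_{U'}\mid W_{A\cup A_i})\le H(R_{U'}\mid W_A)-H(S_i\mid W_A).$$

This says that $\Delta(A\cup A_i)\ge\Delta(A)-\delta_i$. Choose the smallest $\delta_i$. ∎

*Proof of Proposition 3(a).* If $T=1$, then $F^*=F_{\rm cut}$, so assume $T\ge2$.

*Step 1: two competing profiles.* A *labelled profile* of $k$ gives each group one of the labels below. Its value is the sum of the values of its groups.

| Label | Allowed sizes | Value of a group of size $u$ at position $s$ |
|---|---|---|
| storage | any | $u\alpha$ |
| link | $u\le T$ | $u(D-s)\beta+(T-u)u\beta'$ |
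| shared | any | $u(D-s)\beta+(T-u)G$ |

Then $F(G)$ is the least value of a labelled profile.

Moving the storage groups to the front does not increase the value. If they contain $s$ nodes, the other groups satisfy

$$\sum u_i(D-s_i)=(k-s)(D-s)-\tfrac12(k-s)^2+\tfrac12\sum u_i^2.$$

So the order of the other groups is irrelevant. Moreover, balancing the sizes of the shared groups, with their number and sum fixed, does not increase the value. We may thus assume that these sizes differ by at most one. A shared group of size $T$ may be relabelled as a link group.

It follows that $F(G)=\min\{F^-(G),F^+(G)\}$. Here $F^-$ is the minimum over labelled profiles whose shared groups all have size below $T$, and $F^+$ is the minimum over those whose shared groups all have size above $T$. Both functions are continuous.

At $G=0$, splitting shared groups into singletons shows that $F^-\le F^+$. At $G=(T-1)\beta'$, relabelling small shared groups as link groups shows that $F^-\ge F^+$. Hence for some $G^\circ$,

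$$F^-(G^\circ)=F^+(G^\circ)=F(G^\circ)\le F^*.$$

Fix minimizers $\pi^-$ and $\pi^+$ at $G^\circ$, where the shared groups of $\pi^+$ have at most two different sizes.

*Step 2: choosing the failures.* The code may adapt to the history, so we build several data collectors at once. Let $p=\lfloor D/(2k)\rfloor$. Keep $2p$ disjoint sets of live nodes, initially empty. One grows along $\pi^-$, and the other $2p-1$ grow along $\pi^+$.

While no set has $k$ nodes, their union has fewer than $D$ nodes. Let $t$ nodes outside the union fail, and choose common helpers with $\mathcal D$ containing the union.

If the next group of some set is a storage or link group, add that many newcomers to this set. By (3), its entropy grows by at most the value of the group.

Otherwise all next groups are shared. The next group of the $\pi^-$ set has some size $m<T$. Among the other sets, there are $p$, say $A_1,\dots,A_p$, whose next groups have a common size $u>T$. Choose sets of newcomers $U\subset U'$ of sizes $m$ and $u$.

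- If $H(W_U\mid R_U)\le(T-m)G^\circ$, add $U$ to the $\pi^-$ set. If that set had $s$ nodes, its entropy grows by at most $m(D-s)\beta+(T-m)G^\circ$, which is the value of the group.
- Otherwise Lemma 3(i) gives $\Delta(\emptyset)\ge(u-T)G^\circ$. By Lemma 3(ii), $\Delta(A_i)\ge(1-1/p)(u-T)G^\circ$ for some $i$. Add $U'$ to $A_i$. By Lemma 2, the entropy grows by at most $H(R_{U'}\mid W_{A_i})$. This is at most the value of the group plus $(u-T)G^\circ/p$.

These choices depend only on the code, not on the object. Every generation enlarges a set, so eventually one set has $k$ live nodes, and its entropy is $B$. The excesses $u-T$ along $\pi^+$ sum to at most $(k-T)^+$. Hence
$$B\le F^*+(k-T)^+G^\circ/p,$$
and $G^\circ\le(T-1)\beta'$ gives the claim. ∎

#### 2) A matching construction

Independent random messages need not contain the redundancy required to correct errors. We instead draw messages at random subject to Reed–Solomon parity checks, and show that the checks cost only their own dimension.

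Put $M=2e+T-1$. Let $P$ be an $M\times d$ Vandermonde matrix on distinct points, with columns indexed by the helpers of a newcomer. A *request* is a vector $\sigma=(\sigma_h)$ of linear forms on $\mathbb F_q^B$, with $\sigma_h$ in the row space of $W_h$. Helper $h$ can thus compute $\sigma_h(x)$. A node is *blind* to a subspace of $\mathbb F_q^B$ if it kills a nonzero vector of that subspace.

**Lemma 4.** *Suppose that for every subspace of dimension at most $M+1$, at least $M$ of the helpers are not blind to it. Let $\eta$ be any vector of $M$ linear forms. Then requests with $P\sigma=\eta$ exist. If $\sigma$ is uniform among them and $x\neq0$, then $\sigma(x)$ is uniform on*

$$\{c\in\mathbb F_q^d:\ Pc=\eta(x),\ \ c_h=0\text{ whenever }h\text{ kills }x\}.\tag{4}$$

*If $z$ helpers kill $x$, this affine space has dimension $d-z-M$.*

*Proof.* At least $M$ helpers do not kill $x$, and any $M$ columns of $P$ are independent. So (4) is nonempty for every $\eta$ and has the stated dimension.

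Let $\mathcal Y$ be the vector space of pairs $(\eta,c)$ with $c$ in (4). It suffices to show that the linear map $\sigma\mapsto(P\sigma,\sigma(x))$ is onto $\mathcal Y$. We show that every linear form vanishing on its image vanishes on $\mathcal Y$.

Write such a form as $\sum_i\eta_i(x_i)-\sum_h\nu_hc_h$, with $x_1,\dots,x_M\in\mathbb F_q^B$ and $\nu_h\in\mathbb F_q$. Vanishing on the image means that every helper $h$ kills the vector

$$\sum_iP_{ih}x_i-\nu_hx.$$

At least $M$ helpers are not blind to the span of $x,x_1,\dots,x_M$, and for them this vector is zero. Inverting the corresponding columns of $P$ gives $x_i=a_ix$ for scalars $a_i$. Consequently $\nu_h=\sum_ia_iP_{ih}$ for every $h$ that does not kill $x$. On $\mathcal Y$, the form therefore equals $\sum_ia_i(\eta_i(x)-(Pc)_i)=0$. ∎

*Proof of Proposition 3(b).* We may assume $\alpha,\beta>0$. Let $G$ maximize $F$, and put

$$B=F(G),\qquad a=\min\{\alpha,\ (D-k+1)\beta-G\},\qquad\mu=M+1.$$

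*Step 1: parameters.* Since $G\le(T-1)\beta$, we have $a\ge\min\{\alpha,(d-\mu-k+2)\beta\}$. The profile of singletons gives $B\le k\min\{\alpha,(d+\mu-1)\beta\}$.

Write $d=\mu k+\delta$, so that $\delta\ge3\mu+k$. Then $d-\mu+2>\mu k$, and

$$(d-\mu+2)(d-\mu-k+2)\ge\mu k(\mu k+2\delta-2\mu-k+4)>\mu k(d+\mu-1).$$

Therefore $(d-M+1)a>\mu B$. After scaling up and rounding, we may assume that all sizes are integers, that still $G\le(T-1)\beta'$ and $B=F(G)$, and that

$$(d-M+1)(a-\mu-1)>\mu B.\tag{5}$$

*Step 2: invariants.* We maintain two properties.

- (I1) The state is good for $\omega=\omega_G$.
- (I2) For every set $A$ of live nodes, the number of subspaces of dimension at most $\mu$ to which all of $A$ is blind is at most $q^{\mu B-|A|(a-\mu-1)}$.

By (5) and (I2), no such subspace has $d-M+1$ blind nodes. So Lemma 4 applies to every helper set. This consequence of (I2) is a subspace design property in the sense of [7].

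*Step 3: the repair.* Draw a polynomial $X(y,w)$ of degree less than $T$ in $y$ and less than $G$ in $w$, whose coefficients are independent uniform linear forms. Write $X_x$ for the polynomial obtained by evaluating these forms at $x$. Give the newcomers distinct points $y_j\in\mathbb F_q$ and disjoint sets $\Omega_j\subset\mathbb F_q$ of size $\beta'$.

For newcomer $j$, list the $G$ coefficients of $X(y_j,\cdot)$, followed by $(T-1)\beta-G$ fresh uniform forms. Cut the list into $\beta$ pieces of length $T-1$, and prefix each piece by $2e$ zeros. For each resulting vector $\eta$, independently draw a uniform request with $P\sigma=\eta$. The repair then runs as follows.

1. For each request, helper $h$ sends $\sigma_h(x)$. The first $2e$ rows of $P$ annihilate $\sigma(x)$, so $j$ corrects $e$ errors. The remaining rows give it $X_x(y_j,\cdot)$.
2. Newcomer $j$ sends to newcomer $i$ the $\beta'$ values $X_x(y_j,w)$, $w\in\Omega_i$. Including its own, $i$ now has $t$ values of each polynomial $X_x(\cdot,w)$, of degree less than $t-2b$. It corrects $b$ errors and recovers these polynomials.
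3. Let $Y_jx$ consist of the corrected download of $j$ and the polynomials it has recovered. Newcomer $j$ stores $\Gamma_jY_jx$, as in Lemma 1.

The repair is error-correcting for every outcome of the draws.

*Step 4: preserving (I1).* Let $x\ne0$ be killed by $z$ survivors. Given $X$, the downloads of the newcomers are independent. The download of $j$ can vanish at $x$ only if $X_x(y_j,\cdot)=0$. In that case, by Lemma 4, it vanishes with probability at most

$$q^{-((T-1)\beta-G)}\,q^{-\beta(d-z-M)}=q^{G-(D-z)\beta}.\tag{6}$$

If $Y_jx=0$ for all $j$ in a set $U$ of size $u$, then $X_x$ is divisible by
$$\prod_{j\in U}\Big((y-y_j)\prod_{w'\in\Omega_j}(w-w')\Big).$$
The polynomial $X_x$ is uniform in a space of dimension $TG$, and these multiples form a subspace of dimension $(T-u)^+(G-u\beta')^+$. So (2) holds with exponent

$$u\big((D-z)\beta-G\big)+TG-(T-u)^+(G-u\beta')^+=\omega_G(z,u).$$

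By Lemma 1, (I1) is preserved with probability $1-O(1/q)$.

*Step 5: preserving (I2).* By (I1), every nonzero $x$ has $z\le k-1$. Given $X$, a newcomer thus kills $x$ with probability at most $2q^{-a}$, by (6). It is blind to a fixed subspace of dimension at most $\mu$ with probability at most $2q^{\mu-a}$, independently of the other newcomers.

For a set $A$ containing $u\ge1$ newcomers, the expected count in (I2) is therefore at most $(2/q)^u$ times the permitted count. Markov's inequality and a union bound show that (I2) is preserved with probability $1-O(1/q)$. The same computation applies to an initial state of uniform maps, because there are at most $q^{\mu B}$ subspaces of dimension at most $\mu$.

Fix one sufficiently large $q$. For each history, select an outcome of the draws that preserves both invariants. This gives a deterministic linear code of size $B$ that works for all generations. ∎

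*Proof of Proposition 3(c).* In case 1, the additive term in (a) is zero.

In case 2, a storage group of $\pi^+$ can be relabelled as link (if $u\le T$) or shared (if $u>T$) without increasing its value. Since $k\le2T+1$, at most one group is then shared, and it can be placed first. In Step 2 of the proof of (a), this group is added to an empty set. Lemma 3(ii) is then unnecessary, and there is no loss.

In case 3, take $G=(T-1)\beta'$. Then

$$\omega_G(s,u)\ge u(D-s)\beta+u(T-u)\beta'\ge\sum_{i=s}^{s+u-1}\big((D-i)\beta+(T-1)\beta'\big),$$

because the last two expressions differ by $u(u-1)(\beta/2-\beta')$. Thus $F^*$ is at least the stated sum. That sum is the value of the profile of singletons in (1), so it is at least $F_{\rm cut}\ge C_{r,p}$. Part (b) gives equality. ∎

### C. Interpretation of the bounds

Increasing $D$ by one and $\alpha$ by $\beta$ adds $k\beta$ to both $F_{\rm cut}$ and $F^*$. Their difference therefore persists as $d$ grows, while the additive term in Proposition 3(a) tends to zero.

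**Example 1.** Let $k=4$, $t=5$, $e=b=1$, $d\ge39$, $\beta=\beta'=1$ and $\alpha\ge D+2$. In $F(G)$, a profile has value $4D-8+\sum_ih(u_i)$, where
$$h(u)=u^2/2+(3-u)\min\{u,G\}.$$

The profiles $(2,2)$ and $(4)$ have values $4D-4+2G$ and $4D-G$, which cross at $G=4/3$. There $h(1),\dots,h(4)$ equal $5/2,\,10/3,\,9/2,\,20/3$, and no profile has a smaller value. In (1), the corresponding numbers are $5/2,\,4,\,9/2,\,8$. By case 2 of Proposition 3(c),

$$C_{r,p}=4D-\tfrac43,\qquad F_{\rm cut}=4D-1.$$

By Proposition 2, two selfish helpers and two selfish newcomers leave capacity $4D-1$. They do strictly less harm than one polluter of each kind.

The loss is not confined to large $d$. The next result concerns the parameters of an "operating point of the second type" in [4], with $d$ and $t$ replaced by $D$ and $T$.

**Proposition 4.** *Let $v,m$ be integers with $1\le v<m<T$, $v\le2b$ and $T+m\le k\le D$. Put $r=D-k+T$. At $\beta=\beta'=1$ and $\alpha=r+T$, we have $F_{\rm cut}=k\alpha-T^2$ and*

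$$C_{r,p}\le F_{\rm cut}-\frac{r\,v\,(m-v)(T-m)}{(r+m)(T-m)+(r+v)v}.$$

*Proof.* We first compute (1). Splitting a group larger than $T$ into its first $T$ nodes and the rest does not increase the sum. A group of size $u\le T$ that ends at position $k-T+y$ contributes $u\alpha-uy^+$. If $y_1$ is the first positive value of $y$ in a profile, the total subtracted is at most $Ty_1+(T-y_1)T=T^2$. A final group of size $T$ attains this.

We now derive two inequalities that hold for arbitrary sizes $\alpha,\beta,\beta'$. In a generation with common helpers, take $A\subseteq\mathcal D$ of size $k-T-m$, and sets of newcomers $U\subset U'$ of sizes $m$ and $T+v$. Put $g=H(W_U\mid R_U,W_A)/(T-m)$.

One data collector takes $A$, $U$, and $T$ newcomers of a following generation whose set $\mathcal D$ contains $A\cup U$. Using (3) for the last group,

$$B\le(k-T-m)\alpha+m(r+m)\beta+(T-m)g+Tr\beta.\tag{7}$$

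On the other hand, $\Delta(A)\ge vg$ by Lemma 3(i). Apply Lemma 3(ii) $m-v$ times, each time to all remaining singletons of $\mathcal D$. This gives a set $A'$ of size $k-T-v$ with $\Delta(A')\ge vg(r+v)/(r+m)$. A second data collector takes $A'\cup U'$, so

$$B\le(k-T-v)\alpha+(T+v)(r+v)\beta-vg\,\frac{r+v}{r+m}.\tag{8}$$

At the stated point, put $\varepsilon=F_{\rm cut}-B$. Then (7) and (8) read
$$g\ge m-\frac{\varepsilon}{T-m},\qquad \varepsilon\ge vg\,\frac{r+v}{r+m}-v^2.$$
Eliminating $g$ gives the result. ∎

There is thus a gap whenever $b\ge1$, $T\ge3$ and $k\ge T+2$. If $4\mid T$, $T\le8b$ and $k\ge7T/4$, the choice $v=T/4$, $m=3T/4$ gives a gap of at least $T^2/24$.

**Example 2.** The storage-bandwidth trade-off itself is affected. Let $t=5$, $e=b=1$, $d=k+2\ge27$, $\alpha=6$ and $B=6k-9$. The profile $(1,\dots,1,3)$ in (1) forces $\beta\ge1$ and $13\beta+2\beta'\ge15$. Hence

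$$\gamma=d\beta+4\beta'\ge30+(d-26)\beta.$$

The least repair cost allowed by the min-cut bound is therefore $d+4$, reached at $\beta=\beta'=1$.

Now take $v=1$ and $m=2$. Four times (7) plus five times (8) gives $9B\le(9k-40)\alpha+156\beta$, so $\beta\ge53/52$. Every code with error-correcting repair thus has

$$\gamma\ge d+4+\frac{d-26}{52}.$$

## V. Exact collaborative regenerating codes

At the minimum storage and minimum bandwidth points of [3], [4], taken with $D$ and $T$ in place of $d$ and $t$, neither a large $d$ nor functional repair is needed. The underlying codes are those of Ye [8] and of Wang and Zhang [9]. We arrange their repair messages into Reed–Solomon codewords, as was done for a single newcomer in [10], [11].

**Proposition 5.** *For all $D\ge k$, $T\ge1$ and $n\ge d+t$, exact error-correcting repair attains $C_{r,p}=F_{\rm cut}$ at the following points:*

*(a) $\beta=\beta'=1$, $\alpha=D-k+T$, $B=k\alpha$;*

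*(b) $\beta=2$, $\beta'=1$, $\alpha=2D+T-1$, $B=k(2D+T-k)$.*

*Proof.* In both cases, the profile of singletons gives $F_{\rm cut}\le B$. Fix distinct $y_1,\dots,y_n\in\mathbb F_q$.

(a) Let $\rho=D-k+1$, and choose distinct field elements $\lambda_{h,u}$ for $1\le h\le n$ and $u\in\mathbb Z_\rho$. For each $\mathbf a\in\mathbb Z_\rho^n$, node $h$ stores a tuple $c_{h,\mathbf a}$. It consists of a polynomial $c^0_{h,\mathbf a}$ of degree less than $T$ and scalars $c^1_{h,\mathbf a},\dots,c^{\rho-1}_{h,\mathbf a}$. The tuples satisfy

$$\sum_h\lambda_{h,a_h}^{\,i}\,c_{h,\mathbf a}=0,\qquad0\le i<n-k.$$

Any $k$ nodes determine the others, and the sizes are as stated with $N=\rho^n$.

Let $\mathbf 1_j$ be the $j$th unit vector. For a newcomer $j$ and $h\ne j$, put

$$S_{h,j,\mathbf a}=c^0_{h,\mathbf a}(y_j)+\sum_{u=1}^{\rho-1}c^u_{h,\mathbf a+u\mathbf 1_j}.$$

Consider these $n-1$ symbols together with the $\rho$ symbols $c^0_{j,\mathbf a}(y_j)$ and $c^u_{j,\mathbf a+u\mathbf 1_j}$. Adding the relevant parity checks shows that they satisfy $n-k$ Vandermonde checks on distinct points. They thus form a word of an MDS code of dimension $D$.

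Newcomer $j$ downloads $S_{h,j,\mathbf a}$ from its $D+2e$ helpers and decodes the whole word, for each $\mathbf a$. It now knows all its own scalars, and it sends $S_{i,j,\mathbf a}$ to each other newcomer $i$. After subtracting its own scalars, $i$ has $t$ values of $c^0_{i,\mathbf a}$, including its own, with at most $b$ errors. It decodes this polynomial.

(b) The object is a polynomial $\Phi(w,y)$ with monomials $w^iy^j$, where $i<D$, $j<D+T$ and $\min\{i,j\}<k$. There are $B$ such monomials. Node $h$ stores $\Phi(\cdot,y_h)$ and $\Phi(y_h,\cdot)$, which share one value.

If $k$ blocks vanish, then $\Phi$ is divisible by the product of $(w-y_h)(y-y_h)$ over these nodes. A nonzero multiple of this product has a leading monomial divisible by $w^ky^k$, so $\Phi=0$.

Helper $h$ sends $\Phi(y_h,y_j)$ and $\Phi(y_j,y_h)$ to newcomer $j$. From the first values, $j$ decodes $\Phi(\cdot,y_j)$, and it sends $\Phi(y_i,y_j)$ to each other newcomer $i$. Newcomer $j$ then holds $d+t$ values of $\Phi(y_j,\cdot)$ with at most $e+b$ errors. This polynomial has degree less than $d+t-2(e+b)$, so $j$ decodes it as well. ∎

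## VI. Practical considerations

Polluters may also lie to the data collector. Decoding from any $k$ blocks with $e'$ errors is possible exactly when any $k-2e'$ blocks determine the object. For $2e'<k$, all our results on polluters therefore hold in that setting with $k$ replaced by $k-2e'$.

The numerical study in [1] indicated that it can be better not to collaborate. Proposition 3 gives a sufficient condition for collaboration to bring no gain. Suppose that $d\ge d_0$ and $(T-1)d\le(t-1)(D-k+1)$. Then $(D-i)\beta+(T-1)\beta'\le(D-i)\gamma/d$ for all $i<k$. By (1) and case 3 of Proposition 3(c),

$$C_{r,p}(\alpha,\beta,\beta')\le C_{r,p}(\alpha,\gamma/d,0),$$

so it is optimal to spend the whole repair budget on downloads.

The codes of Proposition 3 correct errors by Reed–Solomon decoding alone. However, their coefficients depend on the history and must be known to the participants. We have not optimized the field size or the cost of selecting them.

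## VII. Related works

For a single newcomer, Pawar, El Rouayheb and Ramchandran [12] proved a Singleton-type bound against an omniscient adversary. They attained it in the bandwidth-limited regime with $d=n-1$. Error-resilient codes at the two extreme points appear in [10], [11], [13], and rank-metric constructions in [14]. Fan, Kosut and Wagner [15] used polytope codes to give a general lower bound for single-node repair. The models of [12], [14], [15] do not require each newcomer to remove the pollution. Multiple failures with erroneous helpers are treated in [16], using a trusted repair center. None of these settings has polluters in a collaborative phase.

Without adversaries, Shum and Hu [4] showed that functional collaborative repair attains the min-cut trade-off. Example 2 shows that this does not extend to error-correcting repair with polluting newcomers. That cut-set bounds can be loose in general networks with adversarial nodes was observed by Kosut, Tong and Tse [17]. Our comparison of the same repair messages under different conditioning sets is related in spirit to the proof by Shah, Rashmi, Kumar and Ramchandran [18] that exact repair misses interior points of the trade-off. Here the obstruction applies to functional repair as well.

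## VIII. Conclusion

Under error-correcting repair, collaboration with polluting newcomers forces an overlap among the downloads, which can push the capacity below the min-cut bound of [1]. For $\beta'\le\beta$ and $d\ge d_0$, the formula $F^*$ gives the capacity up to an explicit $O(1/d)$ term, and exactly in three regimes. We have not determined the exact capacity for all parameters. It remains open to settle the additive term, to treat small $d$ and $\beta'>\beta$ in general, and to decide whether storing polluted blocks can help.

## References

[1] F. Oggier and A. Datta, "Byzantine fault tolerance of regenerating codes," arXiv:1106.2275.

[2] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, 2010.

[3] A.-M. Kermarrec, N. Le Scouarnec and G. Straub, "Repairing multiple failures with coordinated and adaptive regenerating codes," arXiv:1102.0204.

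[4] K. W. Shum and Y. Hu, "Cooperative regenerating codes," arXiv:1207.6762.

[5] Y. Wu, "Existence and construction of capacity-achieving network codes for distributed storage," *IEEE J. Sel. Areas Commun.*, 2010.

[6] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, 1978.

[7] V. Guruswami and C. Xing, "List decoding Reed-Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound," *STOC*, 2013.

[8] M. Ye, "New constructions of cooperative MSR codes: Reducing node size to exp(O(n))," arXiv:1911.12525.

[9] A. Wang and Z. Zhang, "Exact cooperative regenerating codes with minimum-repair-bandwidth for distributed storage," arXiv:1207.0879.

[10] K. V. Rashmi, N. B. Shah, K. Ramchandran and P. V. Kumar, "Regenerating codes for errors and erasures in distributed storage," arXiv:1202.1050.

[11] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," *IEEE Trans. Inf. Theory*, 2017.

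[12] S. Pawar, S. El Rouayheb and K. Ramchandran, "Securing dynamic distributed storage systems against eavesdropping and adversarial attacks," arXiv:1009.2556.

[13] K. Mahdaviani, A. Khisti and S. Mohajer, "Bandwidth adaptive & error resilient MBR exact repair regenerating codes," arXiv:1711.02770.

[14] N. Silberstein, A. S. Rawat and S. Vishwanath, "Error-correcting regenerating and locally repairable codes via rank-metric codes," arXiv:1312.3194.

[15] X. Fan, O. Kosut and A. B. Wagner, "Variable packet-error coding," arXiv:1608.01408.

[16] S. Li, M. Gadouleau, J. Wang and D. Zheng, "A new centralized multi-node repair scheme of MSR codes with error-correcting capability," arXiv:2309.15668.

[17] O. Kosut, L. Tong and D. Tse, "Polytope codes against adversaries in networks," arXiv:1112.3307.

[18] N. B. Shah, K. V. Rashmi, P. V. Kumar and K. Ramchandran, "Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff," *IEEE Trans. Inf. Theory*, 2012.
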